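# Compatibility of discrete conditional distributions on arbitrary sets of variables: when equations suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ip and Wang proved that positive discrete conditional distributions, each involving all the variables, are compatible exactly when their overlapping canonical interactions agree. We allow the conditionals to involve arbitrary sets of variables and determine how far a check of this kind extends. A polynomial-time rule, which uses only the sets of variables, sorts the conditionals into classes. Suppose that the classes can be ordered recursively and that each has the running intersection property. Then positive conditionals are compatible if and only if their overlapping interactions agree after pooling within classes, and a joint distribution is given by a product formula. In every other case, no system of real-analytic equations characterizes the compatibility of positive conditionals, provided only that each variable has at least two categories. A second rule gives the corresponding classification when structural zeros are allowed. Its negative half is proved for sufficiently many categories.

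*AMS subject classifications:* primary 62E10; secondary 62H05, 62H17

*Keywords:* Canonical interaction; Compatibility check; Non-full conditional; Running intersection property; Structural zero

## 1. Introduction

Conditional probabilities are often collected from studies that did not measure the same things. One study relates genotype to drug toxicity, and another relates toxicity to tumour response. Before the reported tables are used together, one would like to know whether a single joint distribution could have produced them.

This is the compatibility problem [1–3]. For finite tables it can be posed as a linear feasibility problem in the unknown joint probabilities [3], but a criterion stated directly in the given tables is more informative. Ip and Wang [4, Theorem 1] gave one for positive *full* conditionals, those that involve every variable: the canonical interactions that are specified twice must agree. Slavković and Sullivant [5] described compatible full conditionals by polynomial equations, with zeros allowed. Further criteria use odds ratios, paths, graphs and ratio matrices [6–10], and Emerson [11] studies the complexity of the problem for succinctly encoded tables.

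For tables on different sets of variables, the classical result concerns marginals. Agreement on overlaps always suffices precisely when the sets form an acyclic hypergraph [12–14]. For non-full conditionals, there are the lattice framework and characterizations of Burigana and Vicovaro [15], the running intersection approach of Miranda and Zaffalon [16], and the iterative algorithm of Kuo and Wang [17]. To our knowledge, the configurations of conditionals that admit a check by equations have not been classified. The following example shows what a classification has to explain.

**Example 1.** Let $X_1,X_2,X_3$ take the values 1 and 2. Suppose that each of $(X_1|X_2)$, $(X_2|X_1)$ and $(X_3|X_2)$ makes the response equal to the conditioning variable with probability $3/4$. Let $(X_2|X_3)$ be given by
$$P(X_2=1|X_3=1)=6/7,\qquad P(X_2=1|X_3=2)=2/5 .$$
All four tables have odds ratio 9, and any two of them are compatible. The first two determine the distribution of $(X_1,X_2)$, and the last two determine that of $(X_2,X_3)$:
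$$\frac18\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad \frac1{12}\begin{pmatrix}6&2\\1&3\end{pmatrix}.$$
These give $P(X_2=1)=1/2$ and $2/3$, so the four tables are incompatible. An equation detects the conflict, but only after the tables have been pooled.

Now retain only $(X_2|X_1)$ and $(X_2|X_3)$. Each confines $P(X_2=1)$ to an interval, here $(1/4,3/4)$ and $(2/5,6/7)$, and compatibility means that the intervals meet. This is an inequality. Thus a model can admit a check by equations although one of its submodels does not.

We classify all configurations. Section 2 defines the pooling. In Section 3, Theorem 1 extends the interaction check for positive tables to every configuration that satisfies two combinatorial conditions. It also shows that no check by real-analytic equations exists for any other configuration. Theorem 2 does the same when zeros are allowed, with a lower bound on the numbers of categories in its negative half. Section 4 treats special cases and counts the constraints. The two impossibility proofs are in the appendices.

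## 2. Pooled representation of a family of conditional distributions

Let $V=\{1,\dots,J\}$, and let $X_v$ take $K_v$ values, where $2\le K_v<\infty$. For a table $h$, we write $h_M$ for its margin on $M$. A *scheme* is a list $(A_i|B_i)$, $1\le i\le m$, of pairs of disjoint subsets of $V$ with $A_i\ne\emptyset$. We call $S_i=A_i\cup B_i$ the $i$th *scope*. A *family* $k=(k_1,\dots,k_m)$ consists of nonnegative tables $k_i(x_{S_i})$ that sum to one over $x_{A_i}$ for every $x_{B_i}$. Marginal distributions are the case $B_i=\emptyset$.

**Definition 1.** A *solution* for $k$ is a joint distribution $p$ with $p_{S_i}=k_i\,p_{B_i}$ for all $i$. The family is *compatible* if it has a solution for which every $p_{B_i}$ is positive.

For a positive table $h$ on $M$ and for $b\subseteq M$, the canonical interaction $\nabla_b\log h$ is the array of mixed differences of $\log h$ in the coordinates of $b$, with the other coordinates held at their last categories. We use the following fact [4, Lemma 4]: two positive conditionals of the form $(M\setminus C\,|\,C)$ are equal if and only if their interactions agree for all $b\subseteq M$ with $b\not\subseteq C$. Accordingly, the *indices* of the $i$th conditional are the members of
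$$I_i=\{b: b\subseteq S_i,\ b\not\subseteq B_i\}.$$
For a nonempty set $P\subseteq\{1,\dots,m\}$, put
$$C_P=\bigcap_{i\in P}B_i,\qquad V_P=\bigcup_{i\in P}S_i,\qquad H_P=\bigcup_{i\in P}A_i .$$

We now sort the conditionals into classes. Each class carries a list of subsets of $V$, called its *keys*. A set *covers* a class if it contains one of the keys of that class.

**Definition 2.** Start with the classes $\{i\}$, each having the single key $B_i$. Apply the following steps until neither is possible.

- **(M)** If each of two classes has a scope that covers the other class, merge the classes and combine their lists of keys.
- **(I)** If two keys of one class lie in a common conditioning set $B_l$, $1\le l\le m$, replace them by their intersection.

The resulting partition is $\mathcal P_0$. The partition $\mathcal P_+$ is obtained in the same way, except that the two keys are intersected after every merger, without any condition. In that version the only key of a class $P$ is $C_P$.

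There are never more than $m$ keys in total, and a run has fewer than $2m$ steps. Both partitions are therefore computable in time polynomial in $m$ and $J$. At every stage, each $B_i$ covers its own class, and each key of $P$ contains $C_P$ and lies in some $B_i$.

The outcome does not depend on the order of the steps. To see this, fix the terminal state of one run. By induction along a second run, each class of the second run lies in a terminal class of the first, and its keys cover that terminal class. For an intersection step, the reason is that both keys must contain the same terminal key. Now exchange the two runs.

**Lemma 1** (*Invariance*). *For every class $P$ occurring in either procedure,*
$$\bigcup_{i\in P}I_i=\{b:\ b\subseteq S_i\text{ for some }i\in P,\ \ b\not\subseteq C_P\}.$$
*In particular, $H_P=V_P\setminus C_P$.*

**Proof.** The left side is contained in the right, with equality for singleton classes. Suppose that $P$ and $Q$ merge. Let $b\subseteq S_i$ with, say, $i\in P$, and let $b\not\subseteq C_P\cap C_Q$. If $b\not\subseteq C_P$, apply the induction hypothesis to $P$. Otherwise $b\not\subseteq C_Q$, and $b$ lies in a scope of $Q$ that covers $P$, so the hypothesis for $Q$ applies. Taking $b=\{v\}$ gives the last assertion. ∎

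A *stratum* $\mathcal K$ is the set of all families with a given pattern of zeros. It is a convex set, open in its affine hull. The stratum of positive families is $\mathcal K_+$. Put
$$\Omega=\{x: k_i(x_{S_i})>0\text{ for all }i\},$$
which depends only on the stratum. Every solution is concentrated on $\Omega$. Call the stratum *feasible* if, for each $i$, the projection of $\Omega$ on $S_i$ is the whole support of $k_i$. Then the projection on $B_i$ contains every cell. The stratum of a compatible family is feasible, and so is $\mathcal K_+$.

In the next two lemmas, either $\mathcal K=\mathcal K_+$ and the partition is $\mathcal P_+$, or $\mathcal K$ is any feasible stratum and the partition is $\mathcal P_0$.

For a class $P$, join two points of $\Omega$ when they agree on some $B_i$, $i\in P$. Let $Z_P(x)$ be the connected component of $x$. This is the common part of the variables $X_{B_i}$, in the sense of Gács and Körner [18].

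On $\Omega$, the variable $Z_P$ is a function of $x_T$ for every key $T$ of $P$. This holds initially and is preserved by mergers. It is preserved by intersections because a function on a full product set that depends only on $x_T$, and also only on $x_{T'}$, depends only on $x_{T\cap T'}$. Here the product set is the set of all cells $x_{B_l}$ or, for $\mathcal K_+$, the set $\Omega$ itself. For $\mathcal K_+$, we may thus identify $Z_P$ with $x_{C_P}$.

The next lemma propagates probability ratios along a tree, a device familiar for full conditionals [1,8,9]. We apply it to the variables $Z_P$.

**Lemma 2** (*Pooling*). *There are positive weights $\rho_i(x_{B_i})$, rational in $k$ and without poles on $\mathcal K$, with the following properties. For $i\in P$, the weights sum to one over the cells $x_{B_i}$ with any given value of $Z_P$. Every solution $p$ for $k$ satisfies*
$$p_{B_i}(x_{B_i})=\rho_i(x_{B_i})\;p\{Z_P=Z_P(x)\},\qquad x\in\Omega. \tag{1}$$

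**Proof.** For singleton classes take $\rho_i=1$. Suppose that $P$ and $Q$ merge, where $S_i$ covers $Q$, $S_j$ covers $P$, $i\in P$ and $j\in Q$. The pair $(Z_P,Z_Q)$ is a function of $x_{S_i}$ and also a function of $x_{S_j}$.

Let $\alpha(y,z)$ be the sum of $k_i\rho_i$ over the cells in the support of $k_i$ at which this pair equals $(y,z)$. Define $\beta(y,z)$ in the same way from $k_j\rho_j$. By induction, every solution satisfies
$$\alpha(y,z)\,p\{Z_P=y\}=p\{Z_P=y,Z_Q=z\}=\beta(y,z)\,p\{Z_Q=z\}.$$

Form the bipartite graph whose edges are the pairs $(y,z)$ attained on $\Omega$. Both $\alpha$ and $\beta$ are positive on its edges, and its components correspond to the values of $Z_{P\cup Q}$. In each component fix a root and a spanning tree. Define a positive function $r$ on the vertices by setting $r=1$ at the root and
$$\alpha(y,z)\,r(y)=\beta(y,z)\,r(z)$$
along the tree. Under any solution, the probability of a vertex is its value of $r$ times the probability of the root.

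For $l\in P$, multiply $\rho_l$ by $r(Z_P)/\sum_y r(y)$, where the sum runs over the values of $Z_P$ in the same component. Treat $Q$ likewise. The new weights have the required properties for $P\cup Q$. ∎

We call $\kappa_i=k_i\rho_i$ the *pooled conditionals*. They are defined whether or not $k$ is compatible, and any fixed choice of trees will do. In the positive case, $\kappa_i$ is a conditional distribution of the form $(S_i\setminus C_P\,|\,C_P)$.

## 3. Compatibility conditions

A finite list of sets is *acyclic* if it satisfies the following conditions, whose equivalence is proved in [13].

1. The sets can be ordered so that the intersection of each with the union of its predecessors lies in one predecessor. This is the running intersection property.
2. The sets are the nodes of a tree in which the intersection of any two lies in every set on the path between them. This is a *join tree*.
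3. The graph joining two elements that lie in a common set is chordal, and each of its cliques lies in one of the sets.

**Definition 3.** A partition of the conditionals is *recursive* if

- **(R1)** its classes can be ordered so that $H_Q\cap V_P=\emptyset$ whenever $P$ precedes $Q$;
- **(R2)** the scopes of each class are acyclic.

For a recursive partition, order each class $P$ by running intersection. Let $U_i=C_P$ for its first member. For every other member, let $U_i$ be the intersection of $S_i$ with the union of the earlier scopes of $P$. With the convention $0/0=0$, define
$$g_P=\prod_{i\in P}\frac{\kappa_i}{(\kappa_i)_{U_i}},\qquad 
p=\prod_P g_P\prod_{v\notin A_1\cup\dots\cup A_m}K_v^{-1}. \tag{2}$$
This combines the usual decomposable and chain graph factorizations [19].

**Lemma 3** (*Gluing*). *Suppose that the partition is recursive. Then $k\in\mathcal K$ is compatible if and only if*
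$$(\kappa_i)_{S_i\cap S_j}=(\kappa_j)_{S_i\cap S_j}\quad\text{for all }i,j\text{ in the same class}. \tag{3}$$
*In that case (2) is a compatible joint distribution.*

**Proof.** Let $q$ be a solution for which all $q_{B_i}$ are positive. Then every value of $Z_P$ has positive probability. By (1), the table $q(x)/q\{Z_P=Z_P(x)\}$ on $\Omega$ has margin $\kappa_i$ on $S_i$ for every $i\in P$. This gives (3).

Conversely, assume (3). The tables $\kappa_i$, $i\in P$, have a common margin $\nu_P$ on $C_P$. It is positive because $(\kappa_i)_{B_i}=\rho_i$.

We claim that $\nu_Pg_P$ has margin $\kappa_i$ on each $S_i$, $i\in P$. Insert the factors in order, and suppose that the product $\mu$ formed before $i$ has the required margins. Since $U_i$ lies in an earlier scope, (3) gives $\mu_{U_i}=(\kappa_i)_{U_i}$. Hence $\mu\kappa_i/(\kappa_i)_{U_i}$ has both $\mu$ and $\kappa_i$ as margins. This proves the claim. By Lemma 1, $g_P$ is therefore a conditional distribution of the form $(H_P|C_P)$.

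By (R1), we can sum out the sets $H_P$ from (2) in reverse order. This shows that $p$ is a probability distribution and that $p_{V_P}=g_P\,p_{C_P}$. Consequently
$$p_{S_i}=k_i\cdot(\rho_i\,p_{C_P}/\nu_P),\qquad i\in P .$$
The second factor depends only on $x_{B_i}$, so it equals $p_{B_i}$. Finally, $p$ is positive on $\Omega$, so every $p_{B_i}$ is positive. ∎

To state the converse, we must say what counts as a check by equations. We admit all real-analytic equations. These include polynomial identities, vanishing determinants and, for positive tables, identities between interactions of any margins.

**Definition 4.** For a stratum $\mathcal K$, let $\mathcal Z$ be the set of common zeros of all real-analytic functions on $\mathcal K$ that vanish at every compatible family in $\mathcal K$. A family is *spurious* if it belongs to $\mathcal Z$ and has no solution.

A spurious family satisfies every valid equation. Yet no joint distribution produces it, even if conditioning events are allowed to have probability zero.

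**Theorem 1** (*Compatibility*). *Fix any scheme and any numbers of categories $K_v\ge2$.*

*(a) If $\mathcal P_+$ is recursive, a positive family is compatible if and only if, for every class $P$ and all $i,j\in P$,*
$$\nabla_b\log(\kappa_i)_{S_i\cap S_j}=\nabla_b\log(\kappa_j)_{S_i\cap S_j}
\qquad\text{for all } b\subseteq S_i\cap S_j,\ b\not\subseteq C_P. \tag{4}$$
*In that case (2) is a positive compatible joint distribution.*

*(b) If $\mathcal P_+$ is not recursive, there is a spurious positive family. Hence no system of real-analytic equations characterizes compatibility on $\mathcal K_+$.*

**Proof.** The two margins in (4) are positive conditionals given $X_{C_P}$. By [4, Lemma 4], (4) is equivalent to (3), so Lemma 3 proves (a). Part (b) is proved in Appendix A. ∎

The same condition decides whether there is an analytic formula for a joint distribution.

**Corollary 1.** *The partition $\mathcal P_+$ is recursive if and only if there is a real-analytic map $F$ from $\mathcal K_+$ to the positive joint distributions such that $F(k)$ is a solution whenever $k$ is compatible.*

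**Proof.** If $\mathcal P_+$ is recursive, take (2). On $\mathcal K_+$ it is a recursive product of positive conditionals even when (3) fails. Conversely, given $F$, the equations $F(k)_{S_i}=k_iF(k)_{B_i}$ characterize compatibility, and Theorem 1(b) applies. ∎

**Theorem 2** (*Structural zeros*). *Fix any scheme with $m$ conditionals.*

*(a) If $\mathcal P_0$ is recursive, then, for any numbers of categories, a family is compatible if and only if its stratum is feasible and the rational equations (3) hold for $\mathcal P_0$. In that case (2) is a compatible joint distribution.*

*(b) If $\mathcal P_0$ is not recursive and every $K_v\ge2^{m+1}$, then some stratum contains a spurious family.*

**Proof.** Feasibility is necessary, so (a) follows from Lemma 3. Part (b) is proved in Appendix B. ∎

In the following examples we write only the subscripts of the variables.

**Example 2.** Consider the scheme
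$$(1|23),\ (2|13),\ (4|23),\ (2|34),\ (3|5),\ (6|14).$$
None of these conditionals is full, and none is a marginal. The first four form a class $P$ of $\mathcal P_+$, with $C_P=\{3\}$ and scopes $123$ and $234$. The other two remain singletons. The order $(3|5),\,P,\,(6|14)$ satisfies (R1), so (4) decides compatibility for positive tables.

**Example 3.** For $(13|2),(12|3),(1)$, the partition $\mathcal P_+$ has one class and is recursive. In the construction of $\mathcal P_0$, the first two conditionals merge and retain the keys $\{2\}$ and $\{3\}$. The scope $\{1\}$ contains neither key, so the marginal stays apart and (R1) fails. Thus equations suffice for positive tables but not for all patterns of zeros. Indeed, if the zeros force $X_2=X_3$, the marginal of $X_1$ must be a mixture of the prescribed distributions of $X_1$ given $X_2$.

## 4. Discussions and applications

### 4.1. Full conditionals and marginals

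If every scope is $V$, both partitions have a single class and are recursive. For two positive full conditionals, (3) reads $\kappa_1=\kappa_2$. This holds exactly when $k_1/k_2$ is a function of $x_{B_2}$ divided by a function of $x_{B_1}$, which is the agreement of overlapping interactions in [4, Theorem 1]. Theorem 2(a) covers full conditionals with zeros, the setting of [5,9].

If every $B_i$ is empty, there is again one class, and $\kappa_i=k_i$. The partition is recursive exactly when the scopes are acyclic, and we recover Vorob'ev's criterion [12,14].

### 4.2. Pairs and complete schemes

Any two scopes are acyclic. By Theorem 1, the compatibility of two positive conditionals can therefore be characterized by analytic equations if and only if
$$B_1\cup B_2\subseteq S_1\cap S_2,\qquad\text{or}\qquad A_1\cap S_2=\emptyset,\qquad\text{or}\qquad A_2\cap S_1=\emptyset .$$

Extending the terminology of [4], call a scheme *complete* if every nonempty subset of $V$ is an index of some conditional. Theorem 1(a) applies to every complete scheme, however many of its conditionals are non-full.

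To see this, take $i$ with $S_i=V$, and let $P$ be its class in $\mathcal P_+$. If $C_P$ were nonempty, it would belong to $I_j$ for some $j\notin P$, and the class of $j$ could merge with $P$. Hence $C_P=\emptyset$, and $P$ absorbs every other class. Its scopes are acyclic because one of them is $V$. When (4) holds, the joint distribution is $\kappa_i$.

### 4.3. The number of constraints

Let $\mathcal I=\bigcup_iI_i$. Let $m_b$ be the number of conditionals having $b$ as an index, and put $d_b=\prod_{v\in b}(K_v-1)$.

**Corollary 2.** *If $\mathcal P_+$ is recursive, the compatible positive families form a connected smooth submanifold of $\mathcal K_+$, of dimension $\sum_{b\in\mathcal I}d_b$ and codimension $\sum_{b\in\mathcal I}(m_b-1)d_b$.*

**Proof.** Consider all positive conditionals $\kappa_i$ of the form $(S_i\setminus C_P|C_P)$ that satisfy (3). They form a relatively open convex set. By the proof of Lemma 3, each member of this set is generated by the positive joint distribution (2). Hence the map $\kappa_i\mapsto\kappa_i/(\kappa_i)_{B_i}$ sends the set onto the compatible positive families. Pooling is a smooth left inverse, so the map is an embedding.

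Multiply each $\kappa_i$ by the number of cells $x_{S_i\setminus C_P}$, and take its analysis-of-variance decomposition. Normalization fixes the components indexed by $b\subseteq C_P$. Condition (3) equates the components with the same index within a class, and the component indexed by $b$ has dimension $d_b$. By Lemma 1, the free components for $P$ are indexed by $\bigcup_{i\in P}I_i$. These sets are disjoint for different classes, by (R1). This gives the dimension. Subtracting it from $\dim\mathcal K_+=\sum_b m_bd_b$ gives the codimension. ∎

In Example 1 the repeated indices are $\{1,2\}$, $\{2,3\}$ and $\{2\}$. There are thus three constraints: two between odds ratios, and one on the distribution of $X_2$.

### 4.4. Conclusion

For positive tables, the comparison of interactions after pooling decides compatibility whenever any system of analytic equations does. In the remaining schemes, inequalities cannot be avoided. We have not determined the smallest numbers of categories for which Theorem 2(b) holds.

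## Appendix A. Proof of Theorem 1(b)

We use two elementary properties of $\mathcal Z$.

- **(Z1)** The set $\mathcal Z$ is closed in $\mathcal K$. If an analytic curve from an open interval into $\mathcal K$ lies in $\mathcal Z$ on a nonempty open subinterval, then it lies in $\mathcal Z$ throughout. This is the identity theorem.
- **(Z2)** If an analytic map $L:\mathcal K'\to\mathcal K$ between strata sends compatible families to compatible families, then $L(\mathcal Z')\subseteq\mathcal Z$. This follows by composing each valid equation with $L$.

**Reduction to binary variables.** Split each category of each variable into equally likely subcategories, independently for different variables. This defines a linear map $L$ on families, which sends each stratum into a stratum and preserves compatibility. Collapsing the subcategories turns a solution for $Lk$ into a solution for $k$. By (Z2), $L$ sends spurious families to spurious families. We may therefore take all variables to be binary.

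**Reduction to the pooled scheme.** Replace each $B_i$ by $C_P$, where $i\in P\in\mathcal P_+$, and keep the scopes. For a positive family $\kappa$ on this scheme, put $(R\kappa)_i=\kappa_i/(\kappa_i)_{B_i}$. Let $\Pi$ be the pooling map.

If $\kappa$ is compatible, then so is $R\kappa$, and (1) gives $\Pi R\kappa=\kappa$. This is an analytic identity, so it also holds when $\kappa$ is spurious. By (1), a solution for $R\kappa$ would then be a solution for $\Pi R\kappa=\kappa$. Together with (Z2), this shows that $R$ sends spurious families to spurious families.

By Lemma 1, the replacement leaves $C_P$, $V_P$ and $H_P$ unchanged. We may thus assume that $B_i=C_P$ for $i\in P$. Since no further merger is possible,
$$B_i\subseteq S_j\text{ and }B_j\subseteq S_i
\iff i,j\text{ lie in one class}
\iff B_i=B_j. \tag{5}$$
We assume that there is no spurious positive family, and we prove (R1) and (R2).

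Code the variables by $\pm1$, and put $\chi_b=\prod_{v\in b}x_v$ and $u_i=2^{-|A_i|}$. Let $g^S$ be the average of a function $g$ over the coordinates outside $S$. If $g$ is positive, the distribution proportional to $g$ has the conditionals
$$k_i[g]=u_i\,g^{S_i}/g^{B_i}.$$
An index $b\in I_i$ meets $A_i$. Summing over $x_{A_i}$ therefore shows that
$$b\in I_i\text{ and }k_i=u_i(1+t\chi_b)\quad\Longrightarrow\quad E_p\chi_b=t\text{ for every solution }p. \tag{6}$$

**Step 1.** *There are no distinct sets $e_1,\dots,e_r$, $r\ge3$, with the following three properties: $\prod_l\chi_{e_l}=1$; each $e_l$ is an index of some conditional; and whenever $e_l\in I_i$, no other $e_n$ lies in $S_i$.*

We adapt the parity argument used for marginals; compare [14]. Suppose that such sets exist, and choose signs $s_l$ with product $-1$. For $|t|<1$, put $k_i(t)=u_i(1+ts_l\chi_{e_l})$ if $e_l\in I_i$, and put $k_i(t)=u_i$ if no $e_l$ belongs to $I_i$.

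For $|t|<1/r$ this family equals $k[1+t\sum_ls_l\chi_{e_l}]$, so it is compatible. By (Z1), it lies in $\mathcal Z$ for all $|t|<1$. By (6), a solution would give $\sum_ls_l\chi_{e_l}$ the expectation $rt$. But this sum never exceeds $r-2$, because its terms are signs with product $-1$. Hence $k(t)$ is spurious for $1-2/r<t<1$, a contradiction.

Call a set $N$ of conditionals *isolated* if $I_i\cap I_j=\emptyset$ for all $i\in N$ and $j\notin N$. The difference of two isolated sets is isolated. Call $N$ *saturated over $C$* if $C\subseteq B_j$ for all $j\in N$, and every $d\not\subseteq C$ that lies in a scope of $N$ is an index of a member of $N$.

**Step 2.** *If $N$ is isolated and saturated over $C$, its scopes are acyclic.*

It suffices to prove this for the sets $S_j\setminus C$, $j\in N$. If they are not acyclic, one of two cases occurs.

- Their graph has a chordless cycle of length at least four. Let the $e_l$ be the edges of that cycle.
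- Their graph has a clique that lies in none of the sets. Take a minimal such clique $W$, so that $|W|\ge3$. Split $W$ into three nonempty parts $W_1,W_2,W_3$, and put $e_l=W\setminus W_l$.

In both cases $\prod_l\chi_{e_l}=1$, each $e_l$ lies in a scope of $N$, and no scope of $N$ contains two of them. By saturation, each $e_l$ is an index of a member of $N$. By isolation, it is an index of no conditional outside $N$. This contradicts Step 1.

For $E\subseteq\{1,\dots,m\}$, let $k^E[g]$ be the family with members $k_i[g]$ for $i\in E$ and $u_i$ for $i\notin E$. Call $E$ *detachable* if $k^E[g]\in\mathcal Z$ for every positive $g$. The set of all conditionals is detachable.

Every detachable set is isolated. Otherwise there would be $b\in I_i\cap I_j$ with $i\in E$ and $j\notin E$. By (6), a solution for $k^E[1+\chi_b/2]$ would give $\chi_b$ both the expectation $1/2$ and the expectation $0$, so this family would be spurious.

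**Step 3.** *If $E$ is detachable and $c\subseteq V$ is not an index of any member of $E$, then $E'=\{i\in E:c\not\subseteq S_i\}$ is detachable.*

Note that $c\subseteq B_i$ for every $i\in E\setminus E'$. Given a positive $g$, put $h=g-1$. Choose a bounded open interval $\Lambda\supset[0,1]$ such that $1+sh$ is positive for all $s$ in the closure of $\Lambda$. For every sufficiently small $\varepsilon>0$, the formulas
$$k_i(\varepsilon,s)=\begin{cases}
k_i[1+sh+\varepsilon\chi_ch],& i\in E',\\
k_i[1+\varepsilon\chi_ch],& i\in E\setminus E',\\
u_i,& i\notin E,
\end{cases}$$
define an analytic curve $\Lambda\to\mathcal K_+$.

For $|s|<\varepsilon$, consider the positive function
$$G=(1+\varepsilon\chi_ch)\Bigl(1+\frac s\varepsilon\chi_c\Bigr)
=1+sh+\varepsilon\chi_ch+\frac s\varepsilon\chi_c .$$
If $i\in E\setminus E'$, the second factor depends only on $x_{B_i}$ and cancels from $k_i[G]$. If $i\in E'$, the last summand averages to zero in both $G^{S_i}$ and $G^{B_i}$. Thus
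$$k(\varepsilon,s)=k^E[G]\in\mathcal Z\qquad\text{for }|s|<\varepsilon .$$
By (Z1), $k(\varepsilon,1)\in\mathcal Z$. Letting $\varepsilon\to0$ gives $k^{E'}[g]\in\mathcal Z$, as required.

**Step 4.** *Every class is isolated, and (R2) holds.*

Fix $i$, and let $E$ be minimal among the detachable sets containing $i$. Call a set *exposed* if it lies in a scope of $E$ but is not an index of any member of $E$. The empty set is exposed. By Step 3 and minimality, every exposed set lies in $S_i$.

The union $C$ of the exposed sets is itself exposed. It lies in $S_i$. Moreover, if $C\subseteq S_j$ with $j\in E$, then every exposed set lies in $B_j$, and hence so does $C$.

Put $N=\{j\in E:C\subseteq S_j\}$, so that $i\in N$. By Step 3, $E\setminus N$ is detachable. Thus $N$ is a difference of isolated sets and is isolated.

The set $N$ is also saturated over $C$. Let $d\not\subseteq C$ lie in a scope of $N$. Then $d\cup C$ lies in that scope and is not exposed, so $d\cup C\in I_l$ for some $l\in E$. It follows that $l\in N$ and $C\subseteq B_l$, whence $d\in I_l$. By Step 2, the scopes of $N$ have a join tree.

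We claim that $B_j=C$ for all $j\in N$. Suppose that $B_j\ne C$. By saturation, $B_j\in I_l$ for some $l\in N$. Then $B_l\ne B_j$, and every scope on the tree path from $j$ to $l$ contains $B_j$. Follow this path to the first node $j''$ with $B_{j''}\ne B_j$, and let $j'$ be the preceding node. Since $B_{j'}=B_j\subseteq S_{j''}$, property (5) gives
$$B_{j''}\not\subseteq S_{j'} .$$
In particular $B_{j''}\ne C$, so the construction can be repeated from $j''$. The next path avoids $j'$, because all its scopes contain $B_{j''}$. Continuing in this way produces an infinite walk that never immediately reverses a step. No finite tree has such a walk, and the claim follows.

By (5), $N$ lies in the class of $i$. Since $N$ is isolated, $i$ shares indices only with members of its own class. As $i$ was arbitrary, every class is isolated. Each class $P$ is saturated over $C_P$, because all its conditioning sets equal $C_P$. Step 2 now gives (R2).

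**Step 5.** *Condition (R1) holds.*

Applied to one-element indices, Step 4 shows that the sets $H_P$ are disjoint. For distinct classes, draw an arrow $P\to Q$ if $H_P\cap V_Q\ne\emptyset$. By disjointness, this means $H_P\cap C_Q\ne\emptyset$.

If (R1) fails, there is a directed cycle. Take a shortest one, $P_1\to\dots\to P_r\to P_1$. With subscripts read modulo $r$, choose $v_l\in H_{P_l}\cap C_{P_{l+1}}$ and put $e_l=\{v_{l-1},v_l\}$. The $v_l$ are distinct, and $\prod_l\chi_{e_l}=1$.

The set $e_l$ is an index of a member of $P_l$, and hence of no conditional outside $P_l$. This excludes $r=2$, since then $e_1=e_2$. Because the cycle is shortest, $V_{P_l}$ contains no $v_n$ other than $v_{l-1}$ and $v_l$. The sets $e_l$ therefore contradict Step 1. ∎

## Appendix B. Proof of Theorem 2(b)

We use zeros to simulate additional variables and then apply Theorem 1(b). The encoding is the standard additive scheme for sharing a secret among prescribed groups [20].

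Fix a run that produces $\mathcal P_0$. For each terminal class $P$ whose keys are nonempty, introduce a new binary variable $z_P$. For $S\subseteq V$, let $\varphi(S)$ consist of $S$ and those $z_P$ for which $S$ covers the terminal class $P$. The *enlarged scheme* has scopes $\varphi(S_i)$ and conditioning sets $\varphi(B_i)$. Each $B_l$ contains at most one terminal key of each class, so
$$\varphi(T\cap T')=\varphi(T)\cap\varphi(T')\qquad\text{whenever }T,T'\subseteq B_l. \tag{7}$$

**Step 1.** *The partition $\mathcal P_+$ of the enlarged scheme is the partition $\mathcal P_0$ of the original scheme.*

For a class $Q$ at any stage of the run, put $\widehat C_Q=\bigcap_{i\in Q}\varphi(B_i)$. Every current key $T$ of $Q$ satisfies $\widehat C_Q\subseteq\varphi(T)$. This holds initially, it is preserved by (M), and it is preserved by (I) because of (7). Hence every merger in the run is also permitted in the positive procedure for the enlarged scheme.

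Conversely, let $P$ be terminal, and suppose that $\widehat C_P\subseteq\varphi(S_j)$. Then $S_j$ covers $P$, because either $z_P\in\widehat C_P$ or $P$ has an empty key. So the enlarged scheme permits no further merger. This proves Step 1.

Deleting the new variables preserves (R1) and (R2). The partition is therefore not recursive for the enlarged scheme. By Theorem 1(b), that scheme has a spurious positive family $k^\circ$ on the $\pm1$-valued variables $y=((y_v),(z_P))$.

**Step 2.** *Encoding.*

Let $X_v$ consist of $y_v$ and one sign $\sigma_{v,P,T}$ for each terminal class $P$ and each key $T$ of $P$ that contains $v$. There are at most $m$ keys, so $X_v$ has at most $2^{m+1}$ values. Given $y$, draw the signs uniformly subject to
$$\prod_{v\in T}\sigma_{v,P,T}=z_P\qquad\text{for every nonempty key }T\text{ of every }P. \tag{8}$$

Call a cell $x_S$ *coherent* if, for each $P$, the products in (8) agree for all keys $T\subseteq S$. A coherent cell decodes to a value $y_{\varphi(S)}$. Given $y$, the cell $x_S$ is uniform on the coherent cells that decode to $y_{\varphi(S)}$. The number $n_S$ of these cells does not depend on $y$.

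Every cell $x_{B_i}$ is coherent. By the uniformity just noted, it has exactly $n_{S_i}/n_{B_i}$ coherent extensions to $S_i$ for each extension of its decoded value to $\varphi(S_i)$. Hence, for a positive family $k$ on the enlarged scheme,
$$(Lk)_i(x_{S_i})=\begin{cases}
(n_{B_i}/n_{S_i})\,k_i(y_{\varphi(S_i)}),& x_{S_i}\text{ coherent},\\
0,&\text{otherwise},
\end{cases}$$
defines a family on the original scheme.

The map $L$ is linear and takes its values in one stratum. If $k$ is compatible, encoding a compatible joint distribution gives a solution for $Lk$. Its margins on the $B_i$ are positive, since all their cells are coherent. So $L$ preserves compatibility, and $Lk^\circ\in\mathcal Z$ by (Z2).

**Step 3.** *The family $Lk^\circ$ has no solution.*

A solution $q$ would be concentrated on points $x$ that are coherent on every scope. We show that such a point is coherent on $V$.

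Fix a terminal class $P$ with nonempty keys, and let $Q\subseteq P$ be a class at some stage of the run. Every current key of $Q$ lies in a scope and contains a terminal key of $P$, so it decodes a value of $z_P$. We claim that all current keys of $Q$ decode the same value. Initially there is only one key. At a merger, a single scope contains a key of each of the two classes, so their values agree. At an intersection, the new key lies in an old one and decodes the same value. This proves the claim, and the terminal stage gives coherence on $V$.

Thus $q$ induces a distribution of the decoded vector $y$. Sum the identities $q_{S_i}=(Lk^\circ)_i\,q_{B_i}$ over the coherent cells with a given decoded value. By the count of extensions in Step 2, the induced distribution is a solution for $k^\circ$. This is impossible, so $Lk^\circ$ is spurious.

Finally, splitting categories as in Appendix A gives a spurious family for any numbers of categories $K_v\ge2^{m+1}$. ∎
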